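# INCREASING PROPAGATION OF CHAOS FOR THE ANCESTRAL TREES OF FEYNMAN–KAC AND GENETIC MODELS

Claude

*Autonomous unpublished manuscript*

We study the ancestral tree, with all its types, of $q$ individuals drawn from a genetic particle model of size $N$. Fitness functions and mutation densities are assumed to be uniformly bounded above and below. Down to the most recent common ancestor, this tree is within relative entropy $Cq/N$ of an explicit Markov coalescent, uniformly in the time horizon. When types are heritable, this order is attained for large samples and long horizons, and the approximation holds in total variation if and only if $q=o(N)$. The upper bound extends to recombination and to polynomial frequency-dependent selection, provided the limiting flow is exponentially stable. For finitely many types we obtain the same total variation rate for the structured coalescent with deterministic class sizes.

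*AMS subject classifications.* 60K35, 60J90, 65C35, 92D15.

*Key words and phrases.* Genetic algorithms, genealogy, propagation of chaos, relative entropy, structured coalescent, Feynman–Kac formula.

## 1. Introduction

Del Moral and Miclo [8] developed two themes for genetic particle models. One is the ancestral tree of the population. The other is increasing propagation of chaos: over $n$ generations, a block of $q$ particles is within entropy $Cqn/N$ of an independent sample.

In their paper the second theme does not reach the first. The entropy estimate concerns particles with fixed indices, which are not lines of descent, and the density condition it requires fails for the historical process. The obstacle is real, because ancestral lines merge and so cannot stay independent.

We show that increasing propagation of chaos does hold for the tree, in the following form. Replace each generation by an independent sample from its limiting law, and let individuals choose their parents backward in time. This gives a Markov coalescent. Under the uniform bounds of [8], it describes the true typed genealogy of any $o(N)$ individuals, down to their common ancestor and for every horizon. The tree spans a number of generations of order $N$, yet the horizon disappears from the bound.

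Section 1.1 defines the models, Section 1.2 gives the results, and Section 1.3 compares them with the literature.

State spaces are standard Borel. We write $m(z)=N^{-1}\sum_i\delta_{z^i}$ for the empirical measure of $z=(z^1,\dots,z^N)$, $\|f\|$ for the supremum norm of a function, and $\|Z\|_a$ for the $\mathbb L_a$-norm of a random variable. Relative entropy is denoted by $\mathrm{Ent}(\mu|\nu)$, and

$$\|\mu-\nu\|_{\rm tv}=\sup_{\|f\|\le1}|\mu(f)-\nu(f)|,\qquad \mathrm{Hel}(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2 .$$

We use the standard inequalities

$$\mathrm{Hel}^2\le\|\cdot\|_{\rm tv}\le2\,\mathrm{Hel},\qquad \mathrm{Hel}(\mu,\nu)^2\le\mathrm{Ent}(\mu|\nu)\le\int\Big(\frac{d\mu}{d\nu}-1\Big)^2d\nu. \tag{1}$$

### 1.1. *Genetic models and their coalescents*

Fix an integer $d\ge1$, spaces $E_p$, bounded fitness functions $g_p:E_p^d\to(0,\infty)$, and Markov kernels $K_{p+1}$ from $E_p^d$ to $E_{p+1}$.

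The initial generation $\xi_0$ consists of $N$ independent variables with law $\eta_0$. Each of the $N$ individuals of generation $p+1$ independently chooses a tuple $\mathbf i=(i_1,\dots,i_d)\in\{1,\dots,N\}^d$, with probability proportional to $g_p(\xi_p^{\mathbf i})$, where $\xi_p^{\mathbf i}=(\xi_p^{i_1},\dots,\xi_p^{i_d})$. It then draws its type from $K_{p+1}(\xi_p^{\mathbf i},\cdot)$. We call $i_1$ its *parent*.

For $d=1$ this is the Feynman–Kac genetic algorithm of [8]. Larger $d$ allows frequency dependence and recombination. The limiting flow is

$$\eta_{p+1}=\Phi_{p+1}(\eta_p),\qquad \Phi_{p+1}(\mu)(f)=\frac{\mu^{\otimes d}(g_p\,K_{p+1}f)}{\mu^{\otimes d}(g_p)} .$$

We normalize $g_p$ by $\eta_p^{\otimes d}(g_p)=1$ and put $\Phi_{p,r}=\Phi_r\circ\cdots\circ\Phi_{p+1}$. Two conditions are used throughout.

$(\mathscr M)$ We have $K_{p+1}(\mathbf x,dy)=k_{p+1}(\mathbf x,y)\,\eta_{p+1}(dy)$. For some $\Lambda\ge2$ and all $p$, the functions $g_p$, $k_{p+1}$ and

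$$b_p(\mathbf x,y)=g_p(\mathbf x)\,k_{p+1}(\mathbf x,y)$$

take values in $[1/\Lambda,\Lambda]$.

$(\mathscr S)$ There are $\Lambda'<\infty$ and $\rho_0\in(0,1)$ such that, for all $p\le r$ and all probability measures $\mu$ on $E_p$,

$$\|\Phi_{p,r}(\mu)-\eta_r\|_{\rm tv}\le\Lambda'\rho_0^{\,r-p}\|\mu-\eta_p\|_{\rm tv}.$$

For $d=1$, condition $(\mathscr M)$ is condition (10) of [8], and it implies $(\mathscr S)$; see Section 2.3. We choose the densities so that $\eta_p^{\otimes d}(b_p(\cdot,y))=1$ for every $y$.

Let $z=(z_p^i)$, with $0\le p\le n$ and $1\le i\le N$, be a random array whose row $z_p$ lies in $E_p^N$. We build a tree on $z$ as follows. Sample $q$ entries of row $n$ uniformly without replacement. Going backward, each selected individual of row $p+1$, of type $y$, independently chooses a tuple $\mathbf i$ with probability

$$b_p(z_p^{\mathbf i},y)\Big/\sum_{\mathbf j}b_p(z_p^{\mathbf j},y), \tag{2}$$

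and selects $i_1$ as its parent.

Let $q_p$ be the number of distinct individuals selected in row $p$, so that $q_n=q$. List them in the order of their first descendant in the sample, and call their types $x_p^1,\dots,x_p^{q_p}$. Let $\pi_p:\{1,\dots,q_{p+1}\}\to\{1,\dots,q_p\}$ be the parent map.

The *complete tree* consists of all these types and maps. The *crown* is the same object stopped at the most recent common ancestor: generation $p<n$ is retained only if $q_{p+1}\ge2$.

We use three arrays.

- **The particle array $\xi$.** The tree built on it has the law of the true genealogy (Lemma 2.1). We write $\mathbf P$ for the law of the crown and $\mathbf P^\star$ for that of the complete tree.
- **The array $\zeta$ with independent entries $\zeta_p^i\sim\eta_p$.** The corresponding laws are $\mathbf Q$ and $\mathbf Q^\star$. This tree is a backward Markov chain, which we call the *mean field coalescent*.
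- **The array $\zeta^{(t)}$**, whose rows $p>n-t$ come from $\xi$ and whose other rows come from an independent $\zeta$. Its crown has law $\mathbf Q_t$. It follows the true genealogy for the $t$ most recent generations and the mean field coalescent afterward. In particular $\mathbf Q_0=\mathbf Q$.

For $d=1$ and $N\to\infty$, one line of the mean field coalescent moves by the backward Feynman–Kac kernel $\eta_p(dx)b_p(x,y)$. Two lines of types $y,y'$ merge with probability asymptotic to $\eta_p(b_p(\cdot,y)b_p(\cdot,y'))/N$. For large $q$ the coalescent also has multiple and simultaneous mergers.

### 1.2. *Statement of the main results*

Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They depend only on $d$ and on the constants in the conditions assumed. Set

$$\varepsilon=\min\Big\{\frac{(n+1)q^2}{N^2},\ \frac qN\Big\}.$$

If $K_{p+1}(\mathbf x,\cdot)$ never depends on $\mathbf x$, then $\mathbf P=\mathbf Q$. A lower bound therefore needs types to be heritable. For $d=1$ we use the following condition.

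$(\mathscr H)$ There is $\theta>0$ such that, for every $p$, some function $f_{p+1}$ satisfies

$$\|f_{p+1}\|\le1,\qquad \eta_{p+1}(f_{p+1})=0,\qquad \eta_p\big((K_{p+1}f_{p+1})^2\big)\ge\theta.$$

**THEOREM 1.1.** *Assume $(\mathscr M)$ and $(\mathscr S)$. For all $1\le q\le N$ and $0\le t\le n$,*

$$\mathrm{Ent}(\mathbf P|\mathbf Q)\le C\varepsilon\le C\,\frac qN, \tag{3}$$

$$\mathrm{Ent}(\mathbf P^\star|\mathbf Q^\star)\le C\Big(\frac qN+\frac n{N^2}\Big), \tag{4}$$

$$\mathrm{Ent}(\mathbf P|\mathbf Q_t)\le\frac C{t+N/q}. \tag{5}$$

*If moreover $d=1$ and $(\mathscr H)$ holds, there is a constant $q_*$ such that, for $n\ge2$ and $q_*\le q\le N$,*

$$c\sqrt\varepsilon\le\|\mathbf P-\mathbf Q\|_{\rm tv}\le C\sqrt\varepsilon. \tag{6}$$

*In that case $\mathrm{Ent}(\mathbf P|\mathbf Q)$ has exact order $\varepsilon$.*

The next statement follows from the theorem, from $q^2/N^2\le\varepsilon\le q/N$, and from the inequality $\mu(A)\log(1/\nu(A))\le\mathrm{Ent}(\mu|\nu)+\log2$.

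**COROLLARY 1.2.** *Assume $(\mathscr M)$ and $(\mathscr S)$, and let $n=n(N)\ge2$ be arbitrary.*

(i) *If $q=o(N)$, then $\|\mathbf P-\mathbf Q\|_{\rm tv}\to0$. When $d=1$ and $(\mathscr H)$ holds, the converse is true.*

(ii) *If $q=o(N)$ and $n=o(N^2)$, then $\|\mathbf P^\star-\mathbf Q^\star\|_{\rm tv}\to0$.*

(iii) *For the whole population, $q=N$, we have $\mathbf P(A_N)\to0$ whenever $\mathbf Q(A_N)\to0$. The same holds for complete trees if $n=O(N^2)$.*

By (iii), every weak law of large numbers for the mean field crown of the whole population also holds for the true crown. By (5), the entropy that remains at $q=N$ comes from the most recent generations.

Population geneticists commonly approximate a population under strong selection by classes of deterministic sizes. Our last result justifies this for large samples.

Suppose that $E_p=E$ is finite. Choose nonnegative integers $N_p(x)$ with sum $N$ and $|N_p(x)-N\eta_p(x)|\le1$. Let $\bar\zeta$ have independent rows, row $p$ being a uniform arrangement of $N_p(x)$ individuals of each type $x$. The crown built on $\bar\zeta$ is the discrete *structured coalescent*: each line picks a parental class, then a uniform member of that class. Call its law $\bar{\mathbf Q}$.

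**THEOREM 1.3.** *Assume $(\mathscr M)$ and $(\mathscr S)$, that $E$ is finite, and that $\inf_{p,x}\eta_p(x)>0$. Then, for all $n$ and $1\le q\le N$,*

$$\|\mathbf P-\bar{\mathbf Q}\|_{\rm tv}\le C\sqrt\varepsilon\le C\sqrt{q/N}.$$

*If moreover $d=1$ and $(\mathscr H)$ holds, this distance is at least $c\sqrt\varepsilon$ for $n\ge2$ and $q_*\le q\le N$, with a suitable constant $q_*$.*

### 1.3. *Notes and contents*

Increasing propagation of chaos for $o(N)$ particles was established by Ben Arous and Zeitouni [2] for mean field Gibbs measures. For ancestral lines, [8] gave the bound $e^{qc(n)}/N$ and conjectured $q^2c(n)/N$. Bounds of the latter type, and expansions in $1/N$, are found in [4, 5, 6, 9]. These results compare the lines with independent ones. Under $(\mathscr M)$, however, $q$ lines stay distinct for $n$ steps with probability at most $e^{-cnq(q-1)/N}$.

Karjalainen, Lee, Singh and Vihola [15] treat $o(N)$ particles of a single generation, uniformly in time. For interacting diffusions, the entropy rate $(q/N)^2$ is due to Lacker [17].

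For the tree itself, Koskela, Jenkins, Johansen and Spanò [16] prove weak convergence to Kingman's coalescent, for fixed $q$ and without types. Binary mergers cannot describe our whole range of samples: even in the neutral model, triple mergers appear at $q$ of order $\sqrt N$ [18]. The structured coalescent for selected populations goes back to [14, 20], and [1] treats a fixed sample in a randomly fluctuating background. We are not aware of an earlier total variation approximation of a genealogy under selection that covers all $q=o(N)$.

Several ingredients of our proof are borrowed.

- The conditional law (2) is used in [7, 16]. Its simulation by rejection comes from [11].
- The recursion for the number of ancestors is of the kind used in [13]. We apply it conditionally on the types.
- Lemma 3.3 combines the argument of Hairer and Mattingly [12] with Hellinger tensorization as in [15].
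- Writing the increments of a posterior mean as conditional covariances is familiar from pinning and localization arguments [3, 19].
- Section 3.3 is a sequential version of the comparison between sampling with and without replacement [10].

The main new estimate is Theorem 3.1. It bounds what any adaptive observer can learn by reading the particle array backward in time.

Our results have three limitations. Condition $(\mathscr M)$ excludes mutation rates that vanish with $N$, as well as most noncompact models. The lower bounds are proved only for $d=1$. We do not claim that the term $n/N^2$ in (4) is optimal.

Section 2 represents the genealogy as a backward reading of the array and gives examples. Section 3 proves the theorems.

## 2. Genealogies as backward explorations

### 2.1. *Description of the models*

The density of $\Phi_{p+1}(\mu)$ with respect to $\eta_{p+1}$ is

$$\phi_{p+1}(\mu,y)=\frac{\mu^{\otimes d}(b_p(\cdot,y))}{\mu^{\otimes d}(g_p)}\in[1/\Lambda,\Lambda]. \tag{7}$$

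Hence the law of $\xi=(\xi_0,\dots,\xi_n)$ has density

$$\prod_{p=1}^n\prod_{j=1}^N\phi_p\big(m(z_{p-1}),z_p^j\big) \tag{8}$$

with respect to the law of $\zeta$. Call an array *symmetric* if its law is invariant under separate permutations of the entries of each row. By (8), all the arrays of Section 1 are symmetric.

**LEMMA 2.1.** *The tree built on $\xi$ by rule (2) has the law of the true ancestral tree of $q$ individuals of generation $n$.*

PROOF. The joint density of all types and chosen tuples is a product over the individuals $(p+1,j)$ of the factors

$$b_p(\xi_p^{\mathbf i},\xi_{p+1}^j)\Big/\sum_{\mathbf j}g_p(\xi_p^{\mathbf j}).$$

Given all types, the tuples are therefore independent with laws (2). □

Order the sites $v=(p,i)$ by decreasing $p$, and within a row by increasing $i$. A *backward exploration* of an array reads the first $\tau_p\in\{0,\dots,N\}$ entries of each row $p$. Whether a site is read must be a measurable function of the entries read at earlier sites and of an auxiliary variable $U$, independent of the array. The *record* consists of $U$ and the entries read. We denote its law by $\mathrm{Rec}(z)$ when the array is $z$.

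### 2.2. *The historical process*

Put $w_p=(n-p+N/q)^{-1}$. Since $N/q\ge1$,

$$w_r\le(1+r-p)\,w_p\quad(p\le r\le n),\qquad \sum_{p=0}^nw_p^2\le2\varepsilon,\qquad \sum_{p=0}^{n-t}w_p^2\le\frac2{t+N/q}. \tag{9}$$

**PROPOSITION 2.2.** *Assume $(\mathscr M)$. There are a backward exploration and a function of its record such that, for every symmetric array, this function has the law of the crown and*

$$\|\tau_p\|_8\le CNw_p .$$

*The same holds for the complete tree, with $\|\tau_p\|_8\le C(Nw_p+1)$.*

The proof uses the following bound, which is established afterward.

**LEMMA 2.3.** *Under $(\mathscr M)$, every array satisfies $\|q_p-1\|_8\le CNw_p$.*

PROOF OF PROPOSITION 2.2. For each $p<n$, take a fresh sequence $i(1),i(2),\dots$ of independent uniform indices, and a fresh sequence of uniform variables on $[0,1]$. A trial uses the next $d$ indices, forming a tuple $\mathbf i$, and the next uniform variable $u$. The selected individuals of row $p+1$ are treated in order. One of type $y$ makes trials until $u\le b_p(z_p^{\mathbf i},y)/\Lambda$. This is rejection sampling from (2).

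Let $j(s)$ be the rank of the value $i(s)$ in order of first appearance. Then $i(s)=\sigma_p(j(s))$, where $\sigma_p$ is a uniform permutation independent of the sequence $j$. Using $i$ on the row $z_p$ gives the same types and parent map as using $j$ on the row $z_p\circ\sigma_p$. Likewise, the sample consists of the first $q$ entries of a uniformly permuted row $n$.

By symmetry, omitting all these permutations does not change the law of the tree. Once they are omitted, entries are consulted for the first time in the order $1,2,3,\dots$. We obtain a backward exploration, in which $U$ consists of the sequences $j$ and the uniform variables. For the crown, we stop when one line remains.

We have $\tau_n=q=Nw_n$. A trial with $u\le\Lambda^{-2}$ always succeeds. So for $p<n$, the number $\tau_p$ is at most $d$ times a sum of $q_{p+1}$ geometric variables with parameter $\Lambda^{-2}$, independent of $q_{p+1}$. Thus $\|\tau_p\|_8\le C\|q_{p+1}\|_8$ for the complete tree. For the crown,

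$$\|\tau_p\|_8\le C\|q_{p+1}1_{\{q_{p+1}\ge2\}}\|_8\le2C\|q_{p+1}-1\|_8 .$$

Lemma 2.3 and $w_{p+1}\le2w_p$ give the result. □

PROOF OF LEMMA 2.3. Condition on the array and on the choices made so far, with $q_{p+1}=k$. The $k$ parents are independent, and each equals any given index with probability in

$$[\Lambda^{-2}/N,\ \Lambda^2/N]. \tag{10}$$

Comparison with a binomial variable shows that a given index is chosen at least twice with probability at least $ck(k-1)/N^2$. The conditional mean of $k-q_p$ is therefore at least $ck(k-1)/N$.

Let $u_p=\mathbb E(q_p-1)^8$. From $(q_p-1)^8\le(k-1)^7(q_p-1)$ and Jensen's inequality,

$$u_p\le u_{p+1}-\frac cN\,\mathbb E(q_{p+1}-1)^9\le u_{p+1}\Big(1-\frac cN\,u_{p+1}^{1/8}\Big).$$

Since $(1-x)^{-1/8}\ge1+x/8$, this gives $u_p^{-1/8}\ge u_{p+1}^{-1/8}+c/(8N)$, with $1/0=\infty$. Iterating, $u_p^{-1/8}\ge1/q+c(n-p)/(8N)$. □

### 2.3. *Examples*

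EXAMPLE 2.4 (Feynman–Kac models). Let $d=1$ and assume $(\mathscr M)$. Lemma 3.3 of [8] gives functions $g_{r|p}$ and Markov kernels $K_{r|p}$ such that

$$\Phi_{p,r}(\mu)(f)=\mu(g_{r|p}K_{r|p}f)/\mu(g_{r|p}).$$

The proof of Theorem 3.1 there shows that $\sup g_{r|p}\le C\inf g_{r|p}$, and that the oscillation of $K_{r|p}f$ is at most $C\rho^{r-p}\|f\|$. Condition $(\mathscr S)$ now follows from

$$\Phi_{p,r}(\mu)(f)-\eta_r(f)=\frac{(\mu-\eta_p)\big(g_{r|p}\,[K_{r|p}f-\eta_r(f)]\big)}{\mu(g_{r|p})}.$$

This covers particle filters whose likelihoods and transition densities are uniformly bounded above and below, for any observation sequence.

EXAMPLE 2.5 (Diploid selection and recombination). Let $d=2$ and let $E$ be a finite set of haplotypes. Let $g(x,x')$ be the fitness of a genotype. Let $K((x,x'),\cdot)$ be the law of a gamete, given that a marked locus comes from $x$. Our tree is then the genealogy of that locus.

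Condition $(\mathscr M)$ holds if $g$ and $K$ are positive. Condition $(\mathscr S)$ holds if $\Phi$ has a linearly stable fixed point that attracts every initial law. Indeed, by compactness all orbits enter, within a bounded time, a neighborhood where $\Phi$ contracts a suitable norm, and $\Phi$ is Lipschitz.

## 3. Strong propagation of chaos

Conditions $(\mathscr M)$ and $(\mathscr S)$ are in force from now on. The central estimate is the following.

**THEOREM 3.1.** *For a backward exploration of $\xi$, put $a_p=\|\tau_p\|_8$. Then, for $0\le t\le n$,*

$$\mathrm{Ent}\big(\mathrm{Rec}(\xi)\,\big|\,\mathrm{Rec}(\zeta^{(t)})\big)\le\frac C{N^2}\sum_{p=0}^{n-t}\ \sum_{r=p}^n\rho^{\,r-p}a_pa_r .$$

*In particular, $\mathrm{Ent}(\mathrm{Rec}(\xi)|\mathrm{Rec}(\zeta))\le CN^{-2}\sum_pa_p^2$.*

The nonadaptive choice $\tau_p=q$ replaces the bound $Cqn/N$ of [8] by $C(n+1)q^2/N^2$.

The proof rests on one observation. Reading a particle of row $r$ changes the conditional law of an unread particle of row $p\le r$ by an amount of order $\rho^{r-p}/N$. These changes are martingale increments, so their squares add.

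### 3.1. *Time marginal estimates*

Let $\nu_{p+1}=\Phi_{p+1}(m(\xi_p))$ and $\nu_0=\eta_0$. Write $\nu_p=(1+\ell_p)\eta_p$, with the density (7) and $\ell_0=0$. For $x\in E_p^N$, define

$$V_p(x)=\Big(N\int\big(\phi_{p+1}(m(x),y)-1\big)^2\,\eta_{p+1}(dy)\Big)^{1/2}.$$

Then $\|\nu_{p+1}-\eta_{p+1}\|_{\rm tv}\le V_p(\xi_p)/\sqrt N$. Let $P_{p,r}$ be the transition kernel of the particle system from time $p$ to time $r$.

**LEMMA 3.2.** *For all $p$ and $y$,*

$$\|\ell_p(y)\|_{32}\le C/\sqrt N,\qquad \|V_p(\xi_p)\|_{32}\le C,\qquad |\mathbb E\ell_p(y)|\le C/N. \tag{11}$$

*Moreover, there are constants $L$ and $C_0$ such that*

$$P_{p,p+L}V_{p+L}\le\tfrac12V_p+C_0 . \tag{12}$$

PROOF. By (7) and $(\mathscr M)$,

$$|\phi_{p+1}(\mu,y)-\phi_{p+1}(\nu,y)|\le C\|\mu-\nu\|_{\rm tv}. \tag{13}$$

Let $Z$ have law $\nu^{\otimes N}$ and let $\|\Psi\|\le\Lambda$. The variable $m(Z)^{\otimes d}(\Psi)$ has mean $\nu^{\otimes d}(\Psi)+O(1/N)$. Changing one coordinate of $Z$ changes it by $O(1/N)$. The bounded differences inequality and a Taylor expansion of the ratio (7) give

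$$\|\phi_{p+1}(m(Z),y)-\phi_{p+1}(\nu,y)\|_{32}\le\frac C{\sqrt N},\qquad |\mathbb E\phi_{p+1}(m(Z),y)-\phi_{p+1}(\nu,y)|\le\frac CN. \tag{14}$$

Condition on $\xi_p=x$ and let $r>p$. By (13), (14) and induction on $r$, the variable $\|\nu_r-\Phi_{p+1,r}(\nu_{p+1})\|_{\rm tv}$ has conditional $\mathbb L_{32}$-norm at most $C^{r-p}/\sqrt N$. Combining this with $(\mathscr S)$, and using (13) and (14) once more, we get

$$\sqrt N\ \mathbb E\big(|\ell_{r+1}(y)|^{32}\,\big|\,\xi_p=x\big)^{1/32}\le C^{r-p}+C\rho_0^{\,r-p}V_p(x). \tag{15}$$

This also holds for $p=-1$, with no conditioning and $V_{-1}=0$. By Minkowski's inequality, the right side also bounds the conditional $\mathbb L_{32}$-norm of $V_r(\xi_r)$.

Choose $L$ with $C\rho_0^L\le1/2$. We obtain (12), and also

$$\|V_{p+L}(\xi_{p+L})\|_{32}\le\tfrac12\|V_p(\xi_p)\|_{32}+C_0.$$

The case $p=-1$ of (15) handles the first $L$ times, so the second bound in (11) follows. The first bound then follows from (15) with $r=p+1$.

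For the bias, let $B_p=\mathbb E\nu_p-\eta_p$, and let $D_p$ be the differential of $\Phi_{p+1}$ at $\eta_p$. By (7), the remainder in the linearization of $\Phi_{p+1}(\nu)$ has density $O(\|\nu-\eta_p\|_{\rm tv}^2)$. Since $\mathbb E\|\nu_p-\eta_p\|_{\rm tv}^2\le C/N$, the second bound in (14) gives

$$B_{p+1}=D_pB_p+e_{p+1},\qquad B_0=0.$$

Here $e_{p+1}$ has total mass zero, and its density with respect to $\eta_{p+1}$ is bounded by $C/N$.

Apply $(\mathscr S)$ to $\eta_p+se_p$ and let $s\to0$. This yields $\|D_{r-1}\cdots D_pe_p\|_{\rm tv}\le C\rho_0^{\,r-p}/N$. Hence $\|B_p\|_{\rm tv}\le C/N$ for all $p$. By (13), $D_pB_p$ has density bounded by $C/N$. So does $B_{p+1}$, whose density is $\mathbb E\ell_{p+1}$. □

From the worst initial state, the particle system may need order $\log N$ steps to forget [15]. We need a rate that does not depend on $N$, and it is available on average.

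**LEMMA 3.3.** *If $F$ is a function of $\xi_0,\dots,\xi_p$ and $r\ge p$, then*

$$\|\mathbb E(F|\xi_r)-\mathbb EF\|_{16}\le C\rho^{\,r-p}\|F\|_{32}.$$

PROOF. Take $x,x'\in E_p^N$ and put $V=V_p(x)+V_p(x')$. Let $\alpha(x,x')$ be the mass of the common part of $P_{p,p+L}(x,\cdot)$ and $P_{p,p+L}(x',\cdot)$.

Since $|\sqrt{1+u}-1|\le|u|$, the Hellinger affinity of $\Phi_{p+1}(m(x))$ and $\Phi_{p+1}(m(x'))$ is at least

$$A=\max\{1/\Lambda,\ 1-V^2/(2N)\}.$$

Their $N$-fold products thus have a common part of mass at least $A^{2N}/2$, and further transitions cannot decrease this mass. So there is $\alpha_0\in(0,1)$, independent of $N$, such that $\alpha(x,x')\ge\alpha_0$ whenever $V\le8C_0$.

Set $\beta=\alpha_0/(2C_0)$ and

$$[\varphi]_p=\sup_{x,x'}\frac{|\varphi(x)-\varphi(x')|}{2+\beta V_p(x)+\beta V_p(x')}.$$

Cancelling the common part and using (12),

$$|P_{p,p+L}\varphi(x)-P_{p,p+L}\varphi(x')|\le[\varphi]_{p+L}\,\big(2-2\alpha(x,x')+\tfrac12\beta V+2\beta C_0\big).$$

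The last factor is at most $2-\alpha_0+\beta V/2$ if $V\le8C_0$, and at most $2+3\beta V/4$ otherwise. In both cases it is at most $\rho(2+\beta V)$ for a fixed $\rho<1$. Thus $[P_{p,p+L}\varphi]_p\le\rho[\varphi]_{p+L}$.

Iterate this inequality and integrate $x'$ against the law of $\xi_p$. For $\|\varphi\|\le1$ we get

$$|P_{p,r}\varphi(\xi_p)-\mathbb E\varphi(\xi_r)|\le C\rho^{\,r-p}\big(1+V_p(\xi_p)\big).$$

Let $G=\mathbb E(F|\xi_r)-\mathbb EF$, and take $\varphi(\xi_r)=\operatorname{sign}G$. By the Markov property and (11),

$$\mathbb E|G|=\mathbb E\big(F\,[P_{p,r}\varphi(\xi_p)-\mathbb E\varphi(\xi_r)]\big)\le C\rho^{\,r-p}\|F\|_2 .$$

Finally, $\mathbb E|G|^{16}\le(\mathbb E|G|)^{1/2}(\mathbb E|G|^{31})^{1/2}$ and $\|G\|_{31}\le2\|F\|_{32}$. □

### 3.2. *Entropy estimates on trees*

We need the single site conditional laws of the Gibbs measure (8). The next lemma is proved at the end of this subsection.

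**LEMMA 3.4.** *Let $v=(p,i)$. Given all other entries of the array, $\xi_v$ has a density $1+\lambda_v(y)$ with respect to $\eta_p$, with the following properties.*

(i) *It depends only on rows $p-1$, $p$ and $p+1$, and $c\le1+\lambda_v(y)\le C$.*

(ii) *Changing one entry of row $p$ or $p+1$ changes $\lambda_v(y)$ by at most $C/N$.*

(iii) *For $\eta_p$-almost every $y$, $\|\lambda_v(y)\|_{32}\le C/\sqrt N$ and $|\mathbb E\lambda_v(y)|\le C/N$.*

PROOF OF THEOREM 3.1. Let $I_v$ be the indicator that site $v$ is read. Let $\mathscr F_{v-}$ and $\mathscr F_v$ be generated by the record just before and just after $v$. Then $I_v$ is $\mathscr F_{v-}$-measurable, and $\mathscr F_{v-}$ is contained in the $\sigma$-field generated by $U$ and the entries other than $\xi_v$. Hence the conditional density of $\xi_v$ given $\mathscr F_{v-}$ is $1+\delta_v$, where

$$\delta_v(y)=\mathbb E(\lambda_v(y)\,|\,\mathscr F_{v-}).$$

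The two records have the same law on the rows $p>n-t$. For $\zeta^{(t)}$, an entry of a row $p\le n-t$ has conditional law $\eta_p$. By the chain rule and (1), the entropy to be estimated is at most

$$\sum_{p\le n-t}\ \sum_{v\text{ in row }p}\ \int\mathbb E\big(I_v\,\delta_v(y)^2\big)\,\eta_p(dy). \tag{16}$$

Fix $v$ in row $p$ and a point $y$, and put $F=\lambda_v(y)$. Then

$$\delta_v(y)=\mathbb EF+\sum_{u<v}I_u\Delta_u,\qquad \Delta_u=\mathbb E(F|\mathscr F_{u-},\xi_u)-\mathbb E(F|\mathscr F_{u-}). \tag{17}$$

The terms $I_u\Delta_u=\mathbb E(F|\mathscr F_u)-\mathbb E(F|\mathscr F_{u-})$ are martingale increments. We claim that, for a site $u<v$ in row $r\ge p$,

$$\|\Delta_u\|_8\le C\rho^{\,r-p}/N. \tag{18}$$

If a bounded function $F'$ of the array does not involve $\xi_u$, Bayes' formula gives

$$\mathbb E(F'|\mathscr F_{u-},\xi_u=y')-\mathbb E(F'|\mathscr F_{u-})=\frac{\operatorname{Cov}(F',\lambda_u(y')\,|\,\mathscr F_{u-})}{1+\delta_u(y')}. \tag{19}$$

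The conditional density $1+\delta_u$ of $\xi_u$ lies in $[c,C]$. Integrate the eighth power of (19) against it, and apply Hölder's inequality and Lemma 3.4(iii). This shows that (19), evaluated at $y'=\xi_u$, has $\mathbb L_8$-norm at most

$$C\|F'\|_{16}/\sqrt N. \tag{20}$$

Suppose first that $r\in\{p,p+1\}$. Let $F'$ be $F$ with $\xi_u$ replaced by a fixed point. By Lemma 3.4, $|F-F'|\le C/N$ and $\|F'\|_{16}\le C/\sqrt N$. So (18) follows from (20).

Suppose next that $r\ge p+2$. The variable $F$ depends only on rows up to $p+1$. The $\sigma$-field generated by $\mathscr F_{u-}$ and $\xi_u$ depends only on $U$ and on rows $r,\dots,n$. By the Markov property, $\Delta_u$ is unchanged when $F$ is replaced by

$$F'=\mathbb E(F|\xi_{r-1})-\mathbb EF .$$

This function does not involve $\xi_u$, and Lemma 3.3 gives $\|F'\|_{16}\le C\rho^{r-p}/\sqrt N$. Again (18) follows from (20).

By Hölder's inequality, $\|I_u\Delta_u\|_4^2\le\mathbb P(I_u=1)^{1/4}\|\Delta_u\|_8^2$. By Markov's inequality,

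$$\sum_{i\ge1}\mathbb P(\tau_r\ge i)^{1/4}\le\int_0^\infty\min\{1,a_r^2/s^2\}\,ds=2a_r. \tag{21}$$

Apply Burkholder's inequality to (17), together with $|\mathbb EF|\le C/N$. We obtain

$$\|\delta_v(y)\|_4^2\le C\Big(|\mathbb EF|^2+\sum_{u<v}\|I_u\Delta_u\|_4^2\Big)\le\frac C{N^2}\Big(1+\sum_{r\ge p}\rho^{\,r-p}a_r\Big).$$

Now $\mathbb E(I_v\delta_v(y)^2)\le\mathbb P(I_v=1)^{1/2}\|\delta_v(y)\|_4^2$, and (21) implies

$$\sum_{i\ge1}\mathbb P(\tau_p\ge i)^{1/2}\le\min\{2a_p,\,4a_p^2\}.$$

So row $p$ contributes at most $CN^{-2}\big(a_p^2+a_p\sum_{r\ge p}\rho^{r-p}a_r\big)$ to (16). Summing over $p\le n-t$ proves the first assertion. The second follows from $2a_pa_r\le a_p^2+a_r^2$. □

PROOF OF THE UPPER BOUNDS IN THEOREM 1.1. Use the exploration of Proposition 2.2. Entropy decreases under measurable maps, so Theorem 3.1 and (9) give

$$\mathrm{Ent}(\mathbf P|\mathbf Q_t)\le C\sum_{p\le n-t}w_p\sum_{r\ge p}\rho^{\,r-p}w_r\le C\sum_{p\le n-t}w_p^2 .$$

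By (9), this proves (3) and (5). The upper bound in (6) follows from (1). For the complete tree, replace $w_p$ by $w_p+1/N$, which still satisfies the first inequality in (9). This proves (4). □

PROOF OF LEMMA 3.4. Let $m^y$ be the empirical measure of row $p$ with $\xi_v$ replaced by $y$. By (8),

$$1+\lambda_v(y)=\frac{e^{H(y)}}{\eta_p(e^H)},\qquad H(y)=\log(1+\ell_p(y))+\sum_{j=1}^N\log\phi_{p+1}(m^y,\xi_{p+1}^j),$$

where the sum is absent if $p=n$.

Let $\Psi$ take values in $[1/\Lambda,\Lambda]$. The function $z\mapsto m(z)^{\otimes d}(\Psi)$ changes by $O(1/N)$ when one coordinate changes. Its mixed second difference in two distinct coordinates is $O(N^{-2})$, since only tuples containing both indices contribute. The same bounds hold for its logarithm, and hence for $\log\phi_{p+1}(m(z),y')$, uniformly in $y'$.

It follows that $H(y)-H(y')$ is bounded, which gives (i). Changing an entry of row $p+1$ affects one term of this difference, by $O(1/N)$. Changing another entry of row $p$ affects $N$ terms, each by $O(N^{-2})$. This gives (ii).

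For (iii), note that $1+\lambda_v(y)$ is also the normalization of $(1+\ell_p(y))R(y)$, where

$$R(y)=\prod_{j=1}^N(1+\chi_j),\qquad \chi_j=\frac{\phi_{p+1}(m^y,\xi^j_{p+1})}{\phi_{p+1}(m(\xi_p),\xi^j_{p+1})}-1,$$

and $R=1$ if $p=n$. Given $\xi_p$, the variables $\chi_j$ are independent and centered. They satisfy $|\chi_j|\le C/N$ and $1+\chi_j\ge\Lambda^{-2}$. Thus $\log R(y)=\sum_j\chi_j+O(1/N)$ is bounded and has $\mathbb L_{32}$-norm at most $C/\sqrt N$. With (11), this gives

$$\|(1+\ell_p(y))R(y)-1\|_{32}\le C/\sqrt N .$$

By Minkowski's inequality, the normalizing integral satisfies the same bound, and it is bounded below. This proves the moment estimate.

Finally, $1+\mathbb E\lambda_v$ and $1+\mathbb E\ell_p$ are both densities of the law of $\xi_v$. The bound on the mean therefore follows from (11). □

### 3.3. *Deterministic class sizes*

PROOF OF THE UPPER BOUND IN THEOREM 1.3. We show that

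$$\mathrm{Hel}(\mathbf P,\bar{\mathbf Q})\le C\sqrt\varepsilon. \tag{22}$$

By (1) and (3), it suffices to bound $\mathrm{Hel}(\mathbf Q,\bar{\mathbf Q})$.

Run the crown exploration, but abort and return a cemetery state if it asks for an entry of index $i>N/2$. For both $\zeta$ and $\bar\zeta$, Proposition 2.2 bounds the probability of aborting by

$$4N^{-2}\sum_p\mathbb E\tau_p^2\le C\varepsilon.$$

So this modification moves each of the two laws by at most $C\sqrt\varepsilon$ in Hellinger distance.

Suppose that the entry $\bar\zeta_p^i$ is read, with $i\le N/2$. Its conditional probability of being $x$ is

$$\frac{N_p(x)-Y(x)}{N-i+1},$$

where $Y(x)$ counts the type $x$ among the first $i-1$ entries of the row. The variable $Y(x)$ is hypergeometric, and $\|Y(x)-(i-1)\eta_p(x)\|_4\le C\sqrt i$. The displayed ratio therefore differs from $\eta_p(x)$ by at most $C\sqrt i/N$ in $\mathbb L_4$.

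Apply the chain rule as in (16), using that $\eta_p(x)$ is bounded below. The entropy of the modified record of $\bar\zeta$, relative to that of $\zeta$, is at most

$$\frac C{N^2}\sum_p\sum_{i\ge1}i\,\mathbb P(\tau_p\ge i)^{1/2}\le\frac C{N^2}\sum_p\|\tau_p\|_8^2\le C\varepsilon.$$

Now (1) and the triangle inequality give (22). □

### 3.4. *Lower bounds*

It remains to prove the lower bounds in Theorems 1.1 and 1.3. Assume $d=1$, $(\mathscr H)$ and $n\ge2$. We construct a function of the crown that detects the correlation between successive generations.

Let $z$ be one of $\xi$, $\zeta$ and, in the finite case, $\bar\zeta$. Write $m_p=m(z_p)$. In each case,

$$\|m_p(\varphi)-\eta_p(\varphi)\|_8\le\frac{C\|\varphi\|}{\sqrt N},\qquad \|m_p(b_p(\cdot,z_{p+1}^i))-1\|_2\le\frac C{\sqrt N}. \tag{23}$$

For $\xi$, the first bound follows from (11) and conditional independence within a row. For the other arrays it is immediate. The second bound follows from the first, because $z^i_{p+1}$ has a bounded density with respect to $\eta_{p+1}$ given $z_p$.

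*Step 1: the correlation.* Put $h_p=g_pK_{p+1}f_{p+1}$. Then $\eta_p(h_p)=0$, $\|h_p\|\le\Lambda$ and $\eta_p(h_p^2)\ge\theta/\Lambda^2$. Define

$$\Gamma_p(z)=\mathbb E\big(m_p(h_p)\,m_{p+1}(f_{p+1})\big).$$

We have $\Gamma_p(\zeta)=0$ and $|\Gamma_p(\bar\zeta)|\le C/N^2$. Since $\nu_p\ge\eta_p/\Lambda$,

$$\Gamma_p(\xi)=\mathbb E\,\frac{m_p(h_p)^2}{m_p(g_p)}\ge\frac{\mathbb E\operatorname{Var}_{\nu_p}(h_p)}{\Lambda N}\ge\frac\theta{\Lambda^4N}. \tag{24}$$

*Step 2: reading empirical means from the crown.* For $p<n$ and a function $\varphi$ with $\eta_p(\varphi)=0$ and $\|\varphi\|\le\Lambda$, let

$$S_p(\varphi)=\sum_{j=2}^{q_{p+1}}\frac{\varphi(x_p^{\pi_p(j)})}{b_p(x_p^{\pi_p(j)},x_{p+1}^j)},\qquad W_p=\sum_{j=2}^{q_{p+1}}\frac1{m_p(b_p(\cdot,x_{p+1}^j))}.$$

The sums are empty when $q_{p+1}=1$, so $S_p(\varphi)$ is a function of the crown.

Let $\mathscr G_p$ be generated by the whole array and by the choices down to row $p$. Given $\mathscr G_{p+1}$, the terms of $S_p(\varphi)$ are independent and bounded. By (2), (23) and $W_p\le\Lambda q$,

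$$\mathbb E(S_p(\varphi)|\mathscr G_{p+1})=m_p(\varphi)W_p,\qquad \|S_p(\varphi)\|_8\le C\big(\sqrt q+q/\sqrt N\big)\le C\sqrt q. \tag{25}$$

By (10), given the array, each entry is selected with probability at most $\Lambda^2q/N$. The Cauchy–Schwarz inequality and (23) then give

$$\|W_p-(q_{p+1}-1)\|_2\le Cq/\sqrt N. \tag{26}$$

The difference $q_{p+1}-q_p$ is at most the number of pairs that choose the same parent. Counting pairs, and pairs of pairs, with (10) gives

$$\mathbb E(q_{p+1}-q_p)\le\frac{Cq^2}N,\qquad \|q_{p+1}-q_p\|_2\le C\Big(\frac q{\sqrt N}+\frac{q^2}N\Big). \tag{27}$$

*Step 3: the test statistic.* Take an integer $s$ with $1\le s\le n-1$ and $sq\le N$, and set

$$T=\frac1{q\sqrt s}\sum_{p=n-1-s}^{n-2}S_p(h_p)\,S_{p+1}(f_{p+1}).$$

By (25), the term of index $p$ has mean $\mathbb E\big(m_p(h_p)W_pS_{p+1}(f_{p+1})\big)$. Replace $W_p$ by $q_{p+2}-1$. By Hölder's inequality, (23) and (25)–(27), the error is at most

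$$\frac C{\sqrt N}\Big(\frac q{\sqrt N}+\frac{q^2}N\Big)\sqrt q .$$

Conditioning on $\mathscr G_{p+2}$ turns the new expression into

$$\mathbb E\big(m_p(h_p)\,m_{p+1}(f_{p+1})\,(q_{p+2}-1)W_{p+1}\big).$$

By (27), $\|q-q_{p+2}\|_2^2\le q\,\mathbb E(q-q_{p+2})\le Csq^3/N$. Together with (26), this yields

$$\|(q_{p+2}-1)W_{p+1}-q^2\|_2\le Cq^2\big(q^{-1/2}+\sqrt{sq/N}\big).$$

Since $\|m_p(h_p)m_{p+1}(f_{p+1})\|_2\le C/N$, we conclude that

$$\big|\mathbb E\big(S_p(h_p)S_{p+1}(f_{p+1})\big)-q^2\Gamma_p(z)\big|\le C\,\frac{q^2}N\big(q^{-1/2}+\sqrt{sq/N}\big). \tag{28}$$

We also need a moment bound. The variables $[S_p(h_p)-m_p(h_p)W_p]\,S_{p+1}(f_{p+1})$ are martingale increments as $p$ decreases, with $\mathbb L_4$-norms at most $Cq$. The remaining terms $m_p(h_p)W_pS_{p+1}(f_{p+1})$ have $\mathbb L_4$-norms at most $Cq^{3/2}/\sqrt N$. By Burkholder's inequality, for each array,

$$\|T\|_4\le C\big(1+\sqrt{sq/N}\big)\le C. \tag{29}$$

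*Step 4: conclusion.* Let $\mathbf R$ denote $\mathbf Q$ or $\bar{\mathbf Q}$. By Step 1 and (28), there are constants $q'$ and $\gamma\in(0,1)$ such that

$$\mathbf P(T)-\mathbf R(T)\ge c\,q\sqrt s/N\qquad\text{whenever } q\ge q' \text{ and } sq\le\gamma N.$$

Suppose that $q'\le q\le\gamma N$, and choose $s=\min\{n-1,\lfloor\gamma N/q\rfloor\}$. Then $\mathbf P(T)-\mathbf R(T)\ge c_1\sqrt\varepsilon$ for a constant $c_1>0$.

Put $T'=T1_{\{|T|>M\}}$. By the Cauchy–Schwarz inequality, (29), and the upper bound (3) or (22),

$$|\mathbf P(T')-\mathbf R(T')|\le\mathrm{Hel}(\mathbf P,\mathbf R)\,\big(2\mathbf P(T'^2)+2\mathbf R(T'^2)\big)^{1/2}\le\frac{C\sqrt\varepsilon}M .$$

Choose the constant $M$ so large that the right side is at most $c_1\sqrt\varepsilon/2$. Since $|T-T'|\le M$,

$$\|\mathbf P-\mathbf R\|_{\rm tv}\ge\frac{c_1}{2M}\sqrt\varepsilon .$$

Finally, set $q_*=(q'+1)/\gamma$, and suppose that $q\ge q_*$ and $q>\gamma N$. The crown of the first $\lfloor\gamma N\rfloor\ge q'$ sampled individuals is a function of the crown of all $q$. Passing to this subsample cannot increase the total variation distance, and it changes $\varepsilon$ by at most a constant factor. The lower bound therefore holds for all $q_*\le q\le N$.

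By (1), the entropy is also at least $c\varepsilon$. This completes the proofs of Theorems 1.1 and 1.3. □

## REFERENCES

[1] BARTON, N. H., ETHERIDGE, A. M. and STURM, A. K. (2004). Coalescence in a random background. *Ann. Appl. Probab.* **14** 754–785.

[2] BEN AROUS, G. and ZEITOUNI, O. (1999). Increasing propagation of chaos for mean field models. *Ann. Inst. H. Poincaré Probab. Statist.* **35** 85–102.

[3] CHEN, Y. and ELDAN, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. In *Proc. 63rd IEEE FOCS*.

[4] CHAN, H. P., DEL MORAL, P. and JASRA, A. (2014). A sharp first order analysis of Feynman–Kac particle models. arXiv:1411.3800.

[5] DEL MORAL, P. (2004). *Feynman–Kac Formulae*. Springer, New York.

[6] DEL MORAL, P., DOUCET, A. and PETERS, G. W. (2007). Sharp propagation of chaos estimates for Feynman–Kac particle models. *Theory Probab. Appl.* **51** 459–485.

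[7] DEL MORAL, P., KOHN, R. and PATRAS, F. (2016). On particle Gibbs samplers. *Ann. Inst. H. Poincaré Probab. Statist.* **52** 1687–1733.

[8] DEL MORAL, P. and MICLO, L. (2001). Genealogies and increasing propagation of chaos for Feynman–Kac and genetic models. *Ann. Appl. Probab.* **11** 1166–1198.

[9] DEL MORAL, P., PATRAS, F. and RUBENTHALER, S. (2009). Tree based functional expansions for Feynman–Kac particle models. *Ann. Appl. Probab.* **19** 778–825.

[10] DIACONIS, P. and FREEDMAN, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8** 745–764.

[11] DOUC, R., GARIVIER, A., MOULINES, E. and OLSSON, J. (2011). Sequential Monte Carlo smoothing for general state space hidden Markov models. *Ann. Appl. Probab.* **21** 2109–2145.

[12] HAIRER, M. and MATTINGLY, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI* 109–117. Birkhäuser, Basel.

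[13] JACOB, P. E., MURRAY, L. M. and RUBENTHALER, S. (2015). Path storage in the particle filter. *Statist. Comput.* **25** 487–496.

[14] KAPLAN, N. L., DARDEN, T. and HUDSON, R. R. (1988). The coalescent process in models with selection. *Genetics* **120** 819–829.

[15] KARJALAINEN, J., LEE, A., SINGH, S. S. and VIHOLA, M. (2023). On the forgetting of particle filters. arXiv:2309.08517.

[16] KOSKELA, J., JENKINS, P. A., JOHANSEN, A. M. and SPANÒ, D. (2024). Genealogical processes of non-neutral population models under rapid mutation. arXiv:2406.16465.

[17] LACKER, D. (2023). Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.* **4** 377–432.

[18] MELFI, A. and VISWANATH, D. (2017). The validity of the coalescent approximation for large samples. bioRxiv 170928.

[19] MONTANARI, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommun.* **19** 385–403.

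[20] NORDBORG, M. (1997). Structured coalescent processes on different time scales. *Genetics* **146** 1501–1514.
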